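# Class Collapse in the Simplex Bottleneck via Finite Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass Classification without Labels learns $K$ latent classes by predicting which unlabeled mixture an example came from. One implementation routes this prediction through a trainable simplex. We ask how pure the mixtures must be for this bottleneck to have no bad local minima. We study the unregularized population cross-entropy, with an unrestricted network, non-overlapping classes, and mixtures that are each enriched in one class. When $K$ is large and the contamination is diffuse and balanced, no purity below one suffices: there is a strict local minimum that predicts only $O(\sqrt K)$ labels. The bound is uniform over all enrichment levels between a fixed positive constant and one. It covers symmetric label noise and, with high probability, Dirichlet contamination. For symmetric contamination the square root is sharp. The worst spurious valley of a bottleneck with $r\ge K$ vertices has $\Theta(\sqrt r)$ distinct outputs, and such valleys persist until $r$ is of order $K^2$, although perfectly pure mixtures have none. For every $K\ge4$ we also give an explicit purity interval in which symmetric contamination produces a strict local minimum of accuracy at most $2/K$.

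## 1 Introduction

Samples that are enriched in a class are often much cheaper than labeled examples. Classification without Labels (CWoLa) learns from two such samples by training a classifier to tell them apart [1]. Bonnet-Guerrini, Ioannou-Nikolaides, Petersen and Piuri [2] extended the method to $K$ classes and $M$ mixtures. They showed that the optimal mixture classifier takes values in a simplex with one vertex per class, and they proposed to learn this simplex with a *bottleneck*
$$g(x)=V\alpha(x).$$
Here $V$ is a trainable column-stochastic matrix, and the network output $\alpha(x)$ serves as the class posterior.

Two observations in [2] motivate our question. Accuracy improves steadily as the mixtures become purer, and the authors caution that an expressive network may leave $V$ in a local minimum. One might expect sufficient purity to remove such minima. Pure mixtures amount to supervised learning, and nearly pure mixtures have a diagonally dominant, well-conditioned mixing matrix.

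We show that this expectation fails, for the families of mixing matrices used in [2]. An arbitrarily small contamination can keep almost every vertex busy, leaving about $\sqrt K$ vertices to represent the classes. All our results concern the unregularized population loss and non-overlapping classes. Our contributions are:

- For large $K$, **every** cyclically enriched design with diffuse, balanced contamination has a strict local minimum of accuracy $O(K^{-1/2})$. The constant does not deteriorate as the purity approaches one.
- For symmetric contamination, we determine up to constants the fewest distinct outputs at the bottom of a spurious valley, and the width needed to remove all such valleys. For large $K$ and enrichment bounded away from zero, this width is $\Theta(K^2)$. At purity one it drops to $K$.
- We give a construction for symmetric contamination and every $K\ge4$. With ten classes, it has accuracy at most 20% at every purity in $(0.283,\,0.5)$.

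## 2 Related Work

**Classification without Labels and label noise.** The posterior simplex was introduced in [2] and, concurrently, by de la Fuente and Thaler [3]. For $M=K$, the bottleneck is a network followed by a learned label-noise layer [4, 5], and the cyclic-purity mixtures of [2] correspond to symmetric label noise. The guarantees in [2, 3, 5] concern global optima. We study the other minima of the cross-entropy.

**Latent class models and nonnegative factorization.** With an unrestricted network, the bottleneck is the aspect model of Hofmann [6]. Fienberg et al. [7] found several local likelihood maxima for small tables with constant diagonal and constant off-diagonal entries, fitted with fewer components than their rank. Our models always have enough components for an exact fit. Kubjas, Robeva and Sturmfels [8] studied fixed points of the EM algorithm on the boundary of the model, and our minima are also fixed points with vanishing parameters. Zero patterns that disconnect or isolate exact factorizations are studied in [9, 10].

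**Spurious minima.** The closest result we know is due to Zhang [11], who showed that nonnegative factorization under squared loss can have spurious local minima at any width. His fully observed examples use a specially chosen, unbalanced block-diagonal target, and the minimizing factors have identical columns. Bad population optima of Gaussian mixtures were likewise obtained by designing the target [12]. In our results the target is given, the minima are strict, and their severity is determined up to constants in the symmetric case. We use the spurious valleys of Venturi, Bandeira and Bruna [13]. Freeing a unit through a linear dependence, as in our lower bound, is a standard device [13, 14].

**Finite geometry.** If every two points lie on exactly one line, the Gram matrix of the incidence vectors has constant off-diagonal entries. This classical identity links such geometries to symmetric noise. We use the near-pencil of de Bruijn and Erdős [15] and the existence theorem for group divisible designs [16].

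## 3 The Landscape of the Bottleneck

We address two questions: (Q1) *Does high purity rule out bad local minima?* and (Q2) *How many classes can such a minimum lose?*

**Setup and Assumptions.** Mixture $m$ has density $\sum_k\pi_{mk}p_k$, where $\Pi=(\pi_{mk})$ is row-stochastic. We allow the bottleneck any number $r\ge K$ of vertices; the choice in [2] is $r=K$. We assume throughout:

**(A1)** *Non-overlapping classes:* the densities $p_k$ have disjoint supports.

**(A2)** *Uniform sampling:* every mixture has probability $1/M$, and $K$ divides $M$.

**(A3)** *Cyclic enrichment:* mixture $m$ is enriched in class $c(m)=m\bmod K$, meaning that
$$\Pi=\lambda C+(1-\lambda)N,\qquad C_{mk}=\mathbf 1\{k=c(m)\},$$
for some $\lambda\in[0,1]$ and a row-stochastic contamination matrix $N$.

The contamination is *symmetric* if $N_{mk}=1/K$. This is the cyclic-purity design of [2], with purity $\rho=\lambda+(1-\lambda)/K$. More generally, we use the following condition.

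**(A4)** *Diffuse, balanced contamination:* for a given $\eta>0$,
$$\max_{m,k}N_{mk}\le\frac{\eta}{\sqrt r\,\log M},\qquad \max_k\Big|\frac KM\sum_mN_{mk}-1\Big|\le\eta .$$

Under A1 every input is an anchor. On class $k$, the optimal mixture posterior $g^\star$ equals $v_k^\star$, the normalized $k$th column of $\Pi$. The excess cross-entropy of the bottleneck is $\mathbb E\,\mathrm{KL}(g^\star(X)\,\|\,V\alpha(X))$. By Jensen's inequality, it does not increase if $\alpha$ is replaced on each class $k$ by its class average $H_{\cdot k}$. Its minimum over all measurable $\alpha$ is therefore
$$F(V)=\min_HL(V,H),\qquad L(V,H)=\sum_k\bar\pi_k\,\mathrm{KL}\big(v_k^\star\,\|\,VH_{\cdot k}\big).$$
Here $\bar\pi$ is the pooled class prior, and $V\in\mathbb R^{M\times r}$ and $H\in\mathbb R^{r\times K}$ are column-stochastic. The function $F$ is continuous with values in $[0,\infty]$, and $\min F=0$.

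A *trap*, or spurious valley, is a connected component of a set $\{F<b\}$ that contains no zero of $F$. Whatever the architecture, a continuous training trajectory cannot leave a trap while its excess loss stays below $b$. A *floor* is a pair $(V,H)$ such that $V$ minimizes $F$ over a trap and $L(V,H)=F(V)$. Every trap has a floor, and every strict local minimizer with $F>0$ gives one.

The predicted label is $\arg\max_j\alpha_j(x)$. *Aligned accuracy* is its accuracy on the pooled population under the best one-to-one matching of labels to classes.

### 3.1 Traps and class collapse

Theorem 1 answers Q1 and Theorem 2 answers Q2. Theorem 3 treats small $K$. The proofs are in Appendix A.

**Theorem 1 (Class Collapse).** *For every $\lambda_0\in(0,1)$ there are constants $\eta,\kappa,K_0>0$ with the following property. Suppose that A1–A4 hold, $\lambda_0\le\lambda<1$, and $r\ge K\ge K_0$. Then $F$ has a strict local minimizer $V$ with $F(V)>0$. The optimal network for $V$ is unique almost everywhere and predicts at most $\kappa\sqrt r$ labels. Moreover,*
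$$\text{aligned accuracy}\le\frac{\kappa\sqrt r}{K},\qquad F(V)\ge\lambda\log\frac{K}{\kappa\sqrt r}-\log2 .$$

The constants depend only on $\lambda_0$. A single number of classes therefore works for all $\lambda\in[\lambda_0,1)$, however small the contamination.

We say that a floor *resolves* $n$ classes if $H$ has $n$ distinct columns.

**Theorem 2 (Square-Root Law).** *Suppose that A1–A3 hold with symmetric contamination, and let $r\ge K$.*

1. *Every floor resolves at least $\sqrt r$ classes. In particular, there is no trap if $r>K^2$.*
2. *The constants of Theorem 1 can be chosen so that the following holds. If $\lambda_0\le\lambda<1$, $K\ge K_0$ and $r\le\eta K^2$, then some floor satisfies the conclusions of Theorem 1 and resolves at most $\kappa\sqrt r$ classes.*
3. *If $\lambda=1$, there is no trap.*

At the floor in part 2, the merged classes receive identical outputs. No decoder applied to $\alpha(x)$ can then exceed accuracy $\kappa\sqrt r/K$, even if it is trained with true labels.

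**Theorem 3 (Small-$K$ Trap).** *Suppose that A1–A3 hold with symmetric contamination and $r=M=K\ge4$. If the purity satisfies*
$$\frac{2}{1+\sqrt{4K-3}}<\rho<\frac12,$$
*then $F$ has a strict local minimizer with $F>0$ whose optimal network gives the same label to $K-1$ classes. Its aligned accuracy is at most $2/K$.*

**Geometric Intuition.** Sort the classes into $n$ bins, regard the bins as the points of a finite geometry, and assign one vertex to each line. The contamination between two bins is explained by the unique line through them. We use *short* lines, which pair up the bins, and *long* lines of large constant size.

The short lines carry most of the signal. Each mixes two bins, so the model underpredicts matches within a bin by a factor close to two. A long line also contributes to these matches, and so it grows until it overpredicts its own contamination. Every pair of distinct bins is then overpredicted, and no vertex can enlarge its support without a first-order cost.

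Covering all pairs takes on the order of $n^2$ lines, so about $\sqrt r$ bins use up all $r$ vertices. At purity one, the long lines have nothing to explain and become free to move.

### 3.2 Practical Consequences and Limitations

These traps come from the factorization. The cross-entropy of an unconstrained classifier is convex in $g$, so the population objective used before post-hoc simplex fitting has none. The collapse in Theorem 1 can also be detected without labels, by counting the vertices that ever win the argmax.

**Scope.** (i) We prove that traps exist. We do not estimate their barriers or the probability that a given initialization reaches them. (ii) The implementations in [2, 3] add regularization and staged training, which we do not analyze. (iii) The constant $K_0$ comes from an asymptotic theorem on designs and is not explicit. (iv) The lower bound in Theorem 2 is proved only for symmetric contamination, and it counts distinct outputs. Theorem 3 shows that the argmax can lose more.

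## 4 Examples and analysis

### 4.1 Dirichlet mixtures

The main experiments of [2] blend Dirichlet rows with a cyclic template, which we take to be $C$.

**Corollary 1.** *Fix $\lambda\in(0,1)$, $\gamma>0$ and $e\ge1$. Suppose that A1–A3 hold, $r=K$, $M\le K^e$, and the rows of $N$ are independent $\mathrm{Dirichlet}(\gamma\mathbf 1_K)$ vectors. Then the conclusions of Theorem 1 hold with probability tending to one as $K\to\infty$.*

*Proof.* The variables $KN_{mk}$ have mean one, and $\mathbb E(KN_{mk})^s\le(1+s/\gamma)^s$ for every positive integer $s$. Markov's inequality with $s>4(e+1)$ and a union bound give $\max N_{mk}\le K^{-3/4}$ with probability tending to one. Each column average of $KN$ has fourth central moment $O(M^{-2})$, so all $K$ averages are within $\eta$ of one with probability $1-O(K/M^2)$. Thus A4 holds. ∎

Adding polynomially many random mixtures therefore does not remove the collapse.

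### 4.2 The purity sweep

For symmetric contamination and $r=M=K$, the results are as follows.

| Classes | Purity | Landscape |
|---|---|---|
| any $K$ | $\rho=1$ | no trap |
| $K\ge K_0$ | $\lambda_0\le\lambda<1$ | the worst floor resolves $\Theta(\sqrt K)$ classes |
| $K=10$ | $0.283<\rho<0.5$ | a strict minimum has accuracy at most 20% |

By convexity, the uniform predictor has excess loss at most $\lambda\log K$. The floor constructed for the second row has excess loss at least $\frac\lambda2\log K-O(1)$. It misses at least a fraction $\frac12-o(1)$ of the information in the mixture identities.

## 5 Discussion and conclusion

With many non-overlapping classes and diffuse, balanced contamination, purity does not protect the simplex bottleneck from bad local minima. The minima occur for fully identifiable models, including symmetric label noise at arbitrarily low rates. In the symmetric case they can merge $K$ classes into $\Theta(\sqrt K)$, and removing them by widening takes quadratically many vertices.

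It remains open how often stochastic training reaches these minima, and whether they survive the volume penalties used for identifiability. Sparse contamination and overlapping classes are also not covered here.

## Appendix A: Proofs for Section 3

A subscript $+$ denotes summation over that index.

### A.1 A criterion for strict local minima

Let $P$ be a positive multiple of $\Pi$. For nonnegative $U\in\mathbb R^{M\times r}$ and $W\in\mathbb R^{K\times r}$, put $Q=UW^\top$ and
$$D(U,W)=\sum_{m,k}\Big(P_{mk}\log\frac{P_{mk}}{Q_{mk}}-P_{mk}+Q_{mk}\Big).$$
Under the linear substitution
$$U=V,\qquad W_{kj}=P_{+k}H_{jk},\tag{1}$$
we have $D(U,W)=P_{++}L(V,H)$.

A *linear space* is a finite set of points with a family of subsets called lines, each of size at least two, such that any two points lie on exactly one line. Fix a linear space with $r\ge2$ lines. Place every class at a point, leaving no point empty, and place mixture $m$ at the point of $c(m)$. We write $m\in j$ or $k\in j$ when the corresponding point lies on line $j$. A cell $(m,k)$ is *local* if $m$ and $k$ are at the same point.

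A *sharing* $s$ assigns to each cell a probability vector $(s^j_{mk})_j$ supported on the lines that contain both $m$ and $k$. Only local cells involve a choice. Define
$$a_{mj}=\sum_kP_{mk}s^j_{mk},\qquad a'_{kj}=\sum_mP_{mk}s^j_{mk},$$
and let $d_{mj}$ and $d'_{kj}$ be the same sums restricted to local cells. In both of our applications, $a_{mj}>0$ for $m\in j$ and $a'_{kj}>0$ for $k\in j$, and we assume this from now on. Set
$$U_{mj}=\frac{a_{mj}}{a_{+j}},\qquad W_{kj}=a'_{kj},\qquad \Phi(s)^j_{mk}=\frac{U_{mj}W_{kj}}{Q_{mk}}.\tag{2}$$
The map $\Phi$ is one step of the EM algorithm. Since $U_{+j}=1$ and $W_{+j}=a_{+j}$, the positive matrix $Q$ has the same row and column sums as $P$, and (1) defines a feasible pair $(V,H)$. Write $R_{mk}=P_{mk}/Q_{mk}-1$.

**Lemma 1.** *If $\Phi(s)=s$, then*
$$(RW)_{mj}=0\ \text{ for } m\in j,\qquad (R^\top U)_{kj}=0\ \text{ for }k\in j.\tag{3}$$
*Suppose in addition that:*

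**(C1)** *$(RW)_{mj}<0$ for $m\notin j$, and $(R^\top U)_{kj}<0$ for $k\notin j$.*

**(C2)** *For every $m$ and every nonzero vector $(x_j)_{j\ni m}$,*
$$2\min_{z\in\mathbb R}\sum_jd_{mj}(x_j-z)^2<\sum_ja_{mj}x_j^2,$$
*and the same holds for every class $k$ with $d'$ and $a'$.*

*Then $V$ is a strict local minimizer of $F$ with $F(V)>0$, and the optimal network equals $H_{\cdot k}$ almost everywhere on class $k$.*

*Proof.* At a fixed point,
$$U_{mj}(RW)_{mj}=\sum_kP_{mk}s^j_{mk}-U_{mj}W_{+j}=0,$$
and likewise for classes. This gives (3).

The gradients of $D$ are $-RW$ and $-R^\top U$. By (3) and (C1), they vanish at the positive entries of $(U,W)$ and are strictly positive at the zero entries. By the second-order sufficient condition [17, Theorem 12.6], $(V,H)$ is a strict local minimizer of $L$ if the Hessian is positive on all nonzero feasible directions that keep the zero entries at zero.

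Write such a direction as $(U_{mj}x_{mj},\,W_{kj}y_{kj})$. Feasibility gives $\sum_mU_{mj}x_{mj}=0$ for every $j$. By (3), the Hessian in this direction equals the second derivative of $D$ along the curve $(U_{mj}e^{tx_{mj}},W_{kj}e^{ty_{kj}})$ at $t=0$, which is
$$\sum_{j,m,k}U_{mj}W_{kj}(x_{mj}+y_{kj})^2-\sum_{m,k}P_{mk}\operatorname{Var}_{j\sim s_{mk}}(x_{mj}+y_{kj}).$$
The cross term in the first sum vanishes, so that sum equals $\sum a_{mj}x_{mj}^2+\sum a'_{kj}y_{kj}^2$. Only local cells contribute to the second sum. Since $\operatorname{Var}(x+y)\le2\operatorname{Var}x+2\operatorname{Var}y$, it is at most
$$2\sum_m\min_z\sum_jd_{mj}(x_{mj}-z)^2+2\sum_k\min_z\sum_jd'_{kj}(y_{kj}-z)^2.$$
The Hessian is therefore positive by (C2).

The function $L(V,\cdot)$ is convex, so $H$ is its unique minimizer. Each $H_{\cdot k}$ is then the unique optimal output on class $k$, which identifies the optimal network.

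Suppose that $V_i\to V$ with $V_i\ne V$ and $F(V_i)\le F(V)$. Every limit point of corresponding optimizers $H_i$ minimizes $L(V,\cdot)$, so $H_i\to H$. This contradicts the strict local minimality of $(V,H)$. Hence $V$ is a strict local minimizer of $F$.

Finally, some line misses some point, so (C1) gives $R\ne0$ and $F(V)>0$. ∎

### A.2 A geometry with a prescribed number of lines

We use the existence theorem for group divisible designs, due to K. I. Chang and proved also in [16]. Fix integers $g,k\ge2$, and let $u$ be sufficiently large with
$$(k-1)\mid g(u-1),\qquad k(k-1)\mid g^2u(u-1).$$
Then $u$ disjoint groups of $g$ points carry a family of $k$-point blocks such that two points in different groups lie in exactly one block, and two points in the same group lie in none.

**Lemma 2.** *Let $q\ge5$ be prime. For every sufficiently large $r$ there is a linear space with exactly $r$ lines and $n$ points, where $\sqrt r\le n\le2q\sqrt r$, of the following form. It has $n/2$ short lines of size two, which partition the points. All other lines, called long, have between $q-1$ and $q+1$ points.*

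*Proof.* Apply the theorem with $g=2$, $k=q^2$ and large $u\equiv1\pmod{q^2(q^2-1)}$. There are $n=2u$ points and
$$b_u=\frac{n(n-2)}{q^2(q^2-1)}$$
blocks. The groups will be the short lines.

Replace each block by a copy of the projective plane over $\mathbb F_q$ with $q+1$ points deleted. Deleting a line leaves $q^2+q$ lines of size $q$. Deleting a nondegenerate conic, which meets every line in at most two points, leaves $q^2+q+1$ lines of sizes between $q-1$ and $q+1$.

The choice can be made separately in each block. The number of lines can thus be any integer in $[r_u,r_u+b_u]$, where $r_u=u+(q^2+q)b_u$. For fixed $q$, consecutive values of $r_u$ differ by $O(u)$, whereas $b_u$ has order $u^2$. These intervals therefore cover all large integers. The bounds on $n$ follow from
$$\frac{n(n-2)}{q(q-1)}\le r\le\binom n2.\qquad∎$$

### A.3 Proof of Theorem 1 (Class Collapse)

Choose a prime $q$ that is large in terms of $\lambda_0$, and put $\kappa=2q$. Then choose $K_0\ge q^4$ large enough for Lemma 2, and $\eta$ small in terms of $q$. Use the linear space of Lemma 2, so that $q^2\le n\le\kappa\sqrt r$.

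Constants in $O(\cdot)$ depend only on $\lambda_0$. We write
$$x\approx y\ \text{ for }\ x=y\,(1+O(q^{-1})),\qquad x\simeq y\ \text{ for }\ x=y\,(1+O(q^{-2})).$$

**Placing the classes.** Let $\mathcal K_i$ and $\mathcal M_i$ be the classes and mixtures at point $i$. We claim that the classes can be placed so that, for all $i,m,k$,
$$\frac{|\mathcal K_i|}{K},\quad\sum_{l\in\mathcal K_i}N_{ml},\quad\frac KM\sum_{m'\in\mathcal M_i}N_{m'k}\quad\text{all lie in}\quad\Big[\frac{1-q^{-2}}n,\ \frac{1+q^{-2}}n\Big].\tag{4}$$

Place the classes independently and uniformly. Each quantity in (4) is a sum of independent terms, one per class, with values in $[0,\max N]$; here we use $1/K\le\max N$. Its mean lies between $(1-\eta)/n$ and $(1+\eta)/n$. By A4 and the Chernoff bound, a relative deviation above $q^{-2}/3$ has probability at most $2M^{-1/(108q^5\eta)}$.

For small $\eta$, A4 and $1/K\le\max N$ give $n\le K$, so there are at most $3M^2$ quantities. A union bound proves the claim.

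Take $P=\Pi$, and put $\ell=M/K$ and $\nu=(1-\lambda)/n$. Then $0<\nu\le q^{-2}$, and we have the following estimates.

- A row of $P$ has mass $\simeq\lambda$ at its own point and $\simeq\nu$ at each other point.
- A column of $P$ has mass $\simeq\ell\lambda$ at its own point and $\simeq\ell\nu$ at each other point.
- Each point holds $\simeq M/n$ mixtures.
- Point $i$ lies on $\delta_i\le n/(q-2)$ long lines, so $\nu\delta_i=O(1/q)$.

**A fixed point.** Let $\mathcal B$ be the set of sharings with
$$\nu/\lambda\le s^j_{mk}\le3\nu/\lambda$$
for every local cell and every long line $j$ through it. The short line receives the remaining share, which is $1-O(1/q)$. The set $\mathcal B$ is nonempty, compact and convex.

For $s\in\mathcal B$ and $m\in j$, writing $|j|$ for the number of points on $j$,
$$a_{mj}=\begin{cases}(|j|-1)\,\nu\,(1+O(q^{-2}))+d_{mj},& j\text{ long},\\[2pt] \lambda-\sum_{j'\text{ long}}d_{mj'}+O(q^{-2}),& j\text{ short},\end{cases}\tag{5}$$
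and $d_{mj}=O(\nu)$ on long lines. The same formulas hold for $a'/\ell$ and $d'/\ell$.

Thus $a_{mj}\approx|j|\nu$ on long lines and $a_{mj}\approx\lambda$ on short lines. In both cases $U_{mj}\approx n/(|j|M)$, so for $m,k\in j$,
$$U_{mj}W_{kj}\approx\frac{n\nu}{K}\quad(j\text{ long}),\qquad U_{mj}W_{kj}\approx\frac{n\lambda}{2K}\quad(j\text{ short}).\tag{6}$$
Since $\nu\delta_i=O(1/q)$, every local cell satisfies
$$Q_{mk}\approx\frac{n\lambda}{2K},\qquad\Phi(s)^j_{mk}\approx\frac{2\nu}{\lambda}\quad(j\text{ long}).\tag{7}$$
For large $q$, the continuous map $\Phi$ therefore sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point $s$, which we use from now on.

**Condition (C1).** At the fixed point, (7) gives $d_{mj}\approx2\nu$ and $d'_{kj}\approx2\ell\nu$ on long lines. Substituting into (5), for $m$ and $k$ at a point $i\in j$,
$$a_{mj}\simeq\frac{a'_{kj}}{\ell}\simeq\begin{cases}(|j|+1)\nu,&j\text{ long},\\ \lambda-2\nu\delta_i,&j\text{ short}.\end{cases}\tag{8}$$

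On a long line we now have $U_{mj}\simeq n/(|j|M)$. A nonlocal cell on that line thus has
$$Q_{mk}\simeq\frac{1-\lambda}{K}\Big(1+\frac1{|j|}\Big).$$
A nonlocal cell on a short line has $Q_{mk}\ge2/K$, by (6) and $n\ge q^2$. For large $q$, it follows that
$$\frac{P_{mk}}{Q_{mk}}\le\frac{KN_{mk}}{1+1/(2q)}\qquad\text{on every nonlocal cell}.\tag{9}$$

Let $m\notin j$, and let $i$ be a point of $j$. All cells $(m,k)$ with $k\in\mathcal K_i$ are nonlocal. By (8), $W_{kj}$ is constant over $\mathcal K_i$ up to a factor $1+O(q^{-2})$. Hence (4) and (9) give
$$\sum_{k\in\mathcal K_i}\frac{P_{mk}}{Q_{mk}}W_{kj}\le\frac{1+O(q^{-2})}{1+1/(2q)}\sum_{k\in\mathcal K_i}W_{kj}<\sum_{k\in\mathcal K_i}W_{kj}.$$
Summing over $i\in j$ yields $(RW)_{mj}<0$. The inequality $(R^\top U)_{kj}<0$ follows in the same way, using the third quantity in (4) and $|\mathcal M_i|=\ell|\mathcal K_i|$.

**Condition (C2).** Let $j_0$ be the short line through $m$, and take $z=x_{j_0}$. Then
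$$2\sum_jd_{mj}(x_j-z)^2\le\sum_{j\text{ long}}4d_{mj}x_j^2+\Big(4\sum_{j\text{ long}}d_{mj}\Big)x_{j_0}^2.$$
On long lines, $4d_{mj}\approx8\nu$ is less than $a_{mj}\approx q\nu$. The last coefficient is $O(1/q)$, which is less than $a_{mj_0}\approx\lambda$. The argument for classes is identical. Lemma 1 now applies.

**Accuracy and loss.** We have $P_{+k}\simeq\ell$. By (8), $H_{jk}\approx\lambda$ on the short line through $k$, while $H_{jk}=O(q\nu)=O(1/q)$ on long lines. Every class is therefore labeled by its short line, and only $n/2$ labels occur. Since $\bar\pi_k\le2/K$, the aligned accuracy is at most $n/K$.

The rows of $P$ and $Q$ are probability vectors, and $F(V)$ is the average of their divergences. We have $P_{m,c(m)}\ge\lambda$, and $Q_{m,c(m)}\le n/K\le1$ by (7). Merging all coordinates other than $c(m)$ gives
$$\mathrm{KL}(P_{m\cdot}\,\|\,Q_{m\cdot})\ge P_{m,c(m)}\log\frac1{Q_{m,c(m)}}-\log2\ge\lambda\log\frac Kn-\log2.$$
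The bound $n\le\kappa\sqrt r$ completes the proof. ∎

### A.4 Proof of Theorem 2 (Square-Root Law)

If a continuous path of pairs starts at a floor and $L$ never exceeds its initial value, then every pair on the path is a floor of the same trap. We use this in two ways.

**No vertex of a floor is idle.** Suppose that row $j$ of $H$ is zero, and choose a class $k$ with positive loss. Moving column $j$ of $V$ linearly to $v_k^\star$ leaves $L$ unchanged, so the resulting pair is a floor. But class $k$ can now be fitted exactly, so $H$ is not optimal. This is a contradiction.

**Averaging preserves floors.** Partition the classes into sets $\mathcal K_1,\dots,\mathcal K_n$ on each of which the columns of $H$ agree, with common value $H^{(i)}$. Let $\mathcal M_i=c^{-1}(\mathcal K_i)$. Up to an additive constant,
$$L(V,H)=-\frac1M\sum_{i,m}\Big(\lambda\mathbf 1\{m\in\mathcal M_i\}+(1-\lambda)\frac{|\mathcal K_i|}K\Big)\log\big(VH^{(i)}\big)_m .$$
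The coefficients depend on $m$ only through the part that contains it. Let $\bar V$ be obtained by averaging the rows of $V$ within each $\mathcal M_i$. Jensen's inequality gives $L(\bar V,H)\le L(V,H)$, and convexity gives the same bound along the segment from $V$ to $\bar V$. So $(\bar V,H)$ is a floor whenever $(V,H)$ is.

**Part 1.** Suppose that a floor resolves $n$ classes, and average over the corresponding partition. The $r$ matrices $\bar V_{\cdot j}H_{j\cdot}$ are constant on each of the $n^2$ blocks $\mathcal M_i\times\mathcal K_{i'}$. If $r>n^2$, there is a relation
$$\sum_jz_j\bar V_{\cdot j}H_{j\cdot}=0\qquad\text{with some }z_j<0.$$
Multiply each row $j$ of $H$ by $1+tz_j$, and increase $t$ from zero until a row vanishes. The product $\bar VH$ does not change. Its column sums equal those of $H$, so $H$ remains column-stochastic. We reach a floor with an idle vertex, which is impossible. Hence $r\le n^2\le K^2$.

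**Part 2.** In Appendix A.3, assumption A4 was used only to obtain (4). For symmetric contamination, all three quantities in (4) equal $|\mathcal K_i|/K$. Place $\lfloor K/n\rfloor$ or $\lceil K/n\rceil$ classes at each point. Then (4) holds, because $n/K\le2q\sqrt\eta\le q^{-2}$ for small $\eta$.

The sharings that are identical on all local cells of the same point form a compact convex subset of $\mathcal B$, which $\Phi$ preserves. Take the fixed point in this subset. Classes at the same point then have equal columns in $H$, and the rest of Appendix A.3 is unchanged.

**Part 3.** Let $\lambda=1$, and suppose that a floor exists. Average over the partition into single classes. For any $m$ with $c(m)=k$, the loss of class $k$ is then
$$-\log\Big(\frac MK\sum_j\bar V_{mj}H_{jk}\Big).$$
This is minimized by a coordinate vector, so there is a floor at which every column of $H$ is a coordinate vector. No row is zero and $r\ge K$, so $H$ is a permutation matrix. Move $\bar V$ linearly to the correspondingly ordered true vertices. By convexity, $L$ never exceeds its initial value, and it ends at zero. This contradicts the definition of a trap. ∎

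### A.5 Proof of Theorem 3 (Small-$K$ Trap)

Put $h=K-1\ge3$ and index the classes by $0,1,\dots,h$, with one class at each point. Use the near-pencil, which has the $h$ short lines $\{0,i\}$ and the long line $\{1,\dots,h\}$. Scale $\Pi$ to
$$P=\beta I+\mathbf 1\mathbf 1^\top,\qquad\beta+1=\frac{h\rho}{1-\rho}.$$
The assumptions on $\rho$ say that $\beta>0$ and
$$\beta+1<h<\beta(\beta+1).\tag{10}$$

**A fixed point.** Share cell $(0,0)$ equally among the short lines, and give the long line a common share $\sigma\in[0,1]$ of every other diagonal cell. The map $\Phi$ acts continuously on this one-parameter family, so it has a fixed point there. By symmetry, for some $A,B,t>0$,
$$Q=A\sum_{i=1}^h(e_i+te_0)(e_i+te_0)^\top+B\Big(\sum_{i=1}^he_i\Big)\Big(\sum_{i=1}^he_i\Big)^{\!\top},$$
with one term for each line.

**Condition (C1).** For distinct $i,i'\ge1$, equation (3) reads
$$R_{0i}=-tR_{00},\qquad R_{ii}=t^2R_{00},\qquad R_{ii'}=-\frac{R_{ii}}{h-1}.\tag{11}$$
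Suppose that $R_{00}\le0$. Then (11) gives $At\le1$, $A+B\ge\beta+1$ and $B\le1$. Hence $A\ge\beta$, and by (10),
$$Q_{00}=hAt^2\le h/\beta<\beta+1.$$
This means $R_{00}>0$, a contradiction. So $R_{00}>0$, all off-diagonal entries of $R$ are negative, and (C1) follows.

**Condition (C2).** By symmetry it suffices to check the rows. At point $0$, every line has $d_{0j}/a_{0j}=\rho<1/2$, so $z=0$ works.

The same ratio equals $(1+R_{00})\,t/(1+t)$. Writing $T=1+R_{ii}$, we obtain
$$1<T=1+\rho t(1+t)-t^2\le1+\frac{t(1-t)}2\le\frac98 .$$

At a point $i\ge1$, let $(a_1,d_1)$ and $(a_2,d_2)$ refer to the short and the long line. Then
$$a_1=1+d_1,\qquad a_2=hB,\qquad d_2=TB,$$
and $B=(h-1)/(h-T)$ by (11). The left side of (C2) is $2(x_1-x_2)^2/(d_1^{-1}+d_2^{-1})$. By the Cauchy–Schwarz inequality,
$$(x_1-x_2)^2\le(a_1^{-1}+a_2^{-1})(a_1x_1^2+a_2x_2^2),$$
so it suffices to show that
$$\Big(\frac1{d_1}-\frac2{a_1}\Big)+\Big(\frac1{d_2}-\frac2{a_2}\Big)>0.$$
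The first bracket exceeds $-1/5$, because $d_1^2-4d_1+5>0$. The second equals
$$\Big(\frac1T-\frac2h\Big)\frac{h-T}{h-1}\ge\Big(\frac89-\frac23\Big)\frac{15}{16}=\frac5{24}>\frac15 .$$
Lemma 1 now applies.

**Accuracy.** Since $B>1$ and $\beta+K<2h$, every class $i\ge1$ gives the long line weight
$$\frac{hB}{\beta+K}>\frac12 .$$
These $K-1$ classes receive the same label. At most one of them, together with class $0$, can be matched correctly, so the aligned accuracy is at most $2/K$. ∎
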